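# The Number of Local Minima Needed to Reduce the Gap in the Cutting Angle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast algorithm of Batten and Beliakov for the cutting angle method keeps a list of all local minima of a saw-tooth underestimate. We determine, up to constant factors in the exponent, how the worst-case length of this list grows with the number $n$ of variables. The objective is continuous, increasing and positively homogeneous, equals 1 at the vertices of the unit simplex, and has initial relative gap at most $\gamma\le 1/(2n)$. A restriction of this order is necessary for the lower bounds of the method to converge. The task is to bring the gap down to $\varepsilon\gamma$, where $\varepsilon\le 1/8$ is fixed. The method's own choice of points leads to $2^{\Theta(n^2)}$ local minima. The best choice of support vectors in general position leads to $2^{\Theta(n\log n)}$. Rounding the support vectors, so that their coordinates tie, leads to $2^{\Theta(n)}$, which is optimal. In all three cases $2^{O(n)}$ function evaluations suffice.

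## 1. Introduction

The cutting angle method [2, 4] minimizes a function over the unit simplex by repeatedly minimizing a saw-tooth underestimate built from support vectors. Batten and Beliakov [6] showed that the new local minima of the underestimate can be obtained from those which have just disappeared. The cost of their algorithm is therefore governed by the number of local minima. On a test function with up to 40 variables they observed a running time of about $K^{2.5}$ for $K$ support vectors. We ask how many local minima such an algorithm may have to store, and how many can be avoided by changing the support vectors.

For freely chosen vectors and fixed $n$, the largest possible number is $\Theta(K^{\lfloor n/2\rfloor})$ [7, 9, 10]. This does not settle what happens in a run of the method, where the objective controls only one number per iteration. In the other direction, $r$ irredundant interior support vectors in general position give at least $(n-1)r+1$ local minima [11]. That bound leaves open whether a careful choice of points could make the overhead polynomial in $n$. Recent work on the related polyblock method gives iteration bounds and devices for slowing the growth of the list [12].

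We consider functions with equal values at the vertices and initial relative gap at most $1/(2n)$, and ask only that a bound on the gap be reduced by a fixed factor of at least 8. We construct a function on which the method produces $2^{\Omega(n^2)}$ local minima in $2^{O(n)}$ iterations. We also give a function for which every choice of support vectors in general position that achieves the reduction produces $2^{\Omega(n\log n)}$ local minima. Both exponents have the right order, and rounding lowers the count to $2^{O(n)}$.

Our first construction makes the method generate a product of planar staircases, the configuration behind the lower bound in [9]. The second combines Scarf's lemma [13], the exponential embedding used in [5, 7], and the Hadamard volume estimate familiar from triangulations of cubes [8]. An exponential lower bound for the related problem of periodic triangulations is given in [3].

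## 2. The cutting angle method

We write $|x|=\sum_i x_i$ and $S=\{x\in R^n_+:|x|=1\}$. The unit vectors are $e^1,\dots,e^n$, and $\mathbf 1=(1,\dots,1)$. Vector inequalities, including strict ones, hold in every coordinate.

Let $f$ be a continuous function on $R^n_+$ which is increasing and positively homogeneous of degree one (IPH). We assume throughout that $f(e^i)=1$ for all $i$, and put $f_*=\min_S f$.

We record the support vector $l=f(x)/x$ by its coordinatewise reciprocal $p=x/f(x)$, which satisfies $f(p)=1$. More generally, a *cover* of $f$ is a finite set $P$ of positive vectors with $f(p)\ge1$. Its auxiliary function is

$$h_P(x)=\max\Big\{\|x\|_\infty,\ \max_{p\in P}\min_i \frac{x_i}{p_i}\Big\}.$$

The first term comes from the $n$ basis vectors of [6]. Monotonicity and homogeneity give $h_P\le f$. A cover is in *general position* if no two of its points agree in any coordinate.

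Let $\lambda(P)=\min_S h_P$. The *gap* of $P$ is $f_*/\lambda(P)-1$. The method starts with $P=\emptyset$, whose gap is $nf_*-1$.

REMARK. Every cover has $h_P(1,\dots,1,0)=1$, and so $\lambda(P)\le 1/(n-1)$. After initialization, the method of [6] evaluates $f$ only at interior points. Its lower bounds can therefore converge to $f_*$ only if the initial gap is at most $1/(n-1)$. In particular, the convergence statement quoted in [6, Section 2] needs an additional hypothesis: it fails for $f(x)=|x|$ and $n\ge3$.

Accordingly, we take

$$0<\gamma\le\frac1{2n},\qquad 0<\varepsilon\le\frac18,\qquad D=\frac{n\gamma}{1+\gamma}<\frac12 .$$

Let $\mathcal F$ be the class of functions as above whose initial gap is at most $\gamma$, that is, $1/f_*\ge n-D$. We call a cover *accurate* if its gap is at most $\varepsilon\gamma$.

## 3. Combinatorial formulation

Consider the set

$$\Omega(P)=\{x\ge0:h_P(x)\le1\}=\{x\in[0,1]^n:\text{ no }p\in P\text{ satisfies }p<x\}.$$

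It is a finite union of boxes $[0,c]$. We call its maximal elements *corners*. The $i$th coordinate of a corner is either 1 or $p_i$ for some $p\in P$.

LEMMA 1. *The local minimizers of $h_P$ on $S$ are the points $c/|c|$, where $c$ is a corner. The value at $c/|c|$ is $1/|c|$.*

*Proof.* The map $x\mapsto y=x/h_P(x)$ is a homeomorphism of $S$ onto $\{h_P=1\}$, and $|y|=1/h_P(x)$. If $y$ is not a corner, some coordinate can be increased slightly within $\{h_P=1\}$. If $y$ is a corner, then $\Omega(P)$ coincides with $[0,y]$ near $y$, so $y$ is a strict local maximizer of $|\cdot|$. ∎

For a run in general position, the corners correspond to the valid combinations stored in [6]. In these terms the method reads as follows.

ALGORITHM 1.

*Step 0.* Set $P=\emptyset$.

*Step 1.* Select a corner $c$ with the largest $|c|$ and evaluate $f(c)$.

*Step 2.* If $f(c)\le1+\varepsilon\gamma$, stop.

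*Step 3.* Add $c/f(c)$ to $P$ and go to Step 1.

The gap at Step 1 is $f_*|c|-1\le f(c)-1$, so the final cover is accurate. We can now state the main result.

THEOREM 1. *Let $n\ge15$, $0<\gamma\le1/(2n)$ and $0<\varepsilon\le1/8$. Put $Q=(12/\varepsilon)^n$, $\ell=\lfloor n/15\rfloor$ and $m=(1-4\varepsilon)n$.*

*(a) For every $f\in\mathcal F$, Algorithm 1 stops after at most $Q$ evaluations, with at most $Q^n$ local minima. For some piecewise linear $f\in\mathcal F$, every run ends with more than $3^{3\ell^2}$ local minima of value at most $f_*$. There is also an $f\in\mathcal F$ with a run that ends in general position and has more than $3^{3\ell^2}$ local minima.*

*(b) Every $f\in\mathcal F$ has an accurate cover in general position with at most $Q$ points and at most $n!\,(1+8n/\varepsilon)^n$ local minima. For some $f\in\mathcal F$, every accurate cover in general position has at least $\varepsilon\,(8e^3\varepsilon)^{-n}m^{m/2}$ local minima.*

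*(c) Every $f\in\mathcal F$ has an accurate cover with at most $Q$ points and at most $nQ$ local minima. For some $f\in\mathcal F$, every accurate cover has at least $\varepsilon^{1-n}$ local minima and at least $(1/\varepsilon-1)^{n-1}$ points.*

The upper bounds are proved in Section 5 and the lower bounds in Section 6.

## 4. Discussion

For fixed $\varepsilon$, the worst cases over $\mathcal F$ are as follows, uniformly in $\gamma$.

| Choice of support vectors | Number of support vectors | Number of local minima |
|---|---|---|
| Cutting angle method | $2^{\Theta(n)}$ | $2^{\Theta(n^2)}$ |
| Best choice in general position | $2^{\Theta(n)}$ | $2^{\Theta(n\log n)}$ |
| Best choice with ties allowed | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

In the first row the list has length $K^{\Omega(n)}$, although the gap has only to shrink by a constant factor. Thus no implementation that lists the minima has running time $2^{o(n^2)}K^{o(n)}$. Discarding minima whose values exceed the best known value of $f$ does not help, since the minima counted in the piecewise linear example have values at most $f_*$.

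The second row limits what a different rule for choosing points can gain. Its lower bound holds even when $f$ is known in advance, and for any number of points. Comparison with the third row shows that breaking ties by perturbation can cost a superexponential factor, however the perturbation is chosen.

These statements are asymptotic in $n$. They do not contradict the timings reported in [6] for particular functions.

## 5. Fast algorithm

Put $\rho=1/(1+\varepsilon\gamma)$, and write $\rho^u=(\rho^{u_1},\dots,\rho^{u_n})$. The following variant weakens each support vector so that it falls on a geometric grid. It amounts to a best-first search of that grid.

ALGORITHM 2. Proceed as in Algorithm 1, but at Step 3 add $\rho c$ to $P$.

The result is a cover, because $f(\rho c)>1$ whenever Step 3 is reached.

LEMMA 2. *For $f\in\mathcal F$, Algorithms 1 and 2 each select at most $Q$ corners.*

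*Proof.* A selected corner $c=\rho^u$ has $|c|\ge1/f_*\ge n-D$. Hence $c_i\ge1/2$ and $-\ln c_i\le2(1-c_i)$ for all $i$. It follows that

$$|u|\le\frac{2D}{\ln(1+\varepsilon\gamma)}\le\frac{4n}{\varepsilon}.\tag{1}$$

In either algorithm the added point is at most $\rho c$. Any corner $\rho^{u'}$ selected later therefore has $u'_i\ge u_i+1$ for some $i$. Thus the vectors $\lfloor u\rfloor$ are distinct. By (1), their number is at most

$$\binom{n+\lfloor4n/\varepsilon\rfloor}{n}\le \big(e(1+4/\varepsilon)\big)^n\le Q.\qquad∎$$

Each coordinate of a corner has at most $\#P+1\le Q$ possible values. This proves the upper bounds in (a). The next lemma gives those in (c).

LEMMA 3. *Each addition of a point in Algorithm 2 removes one corner and creates at most $n$.*

*Proof.* Call $W\subset Z^n_+$ a *down-set* if $0\le v'\le v\in W$, with $v'$ integral, implies $v'\in W$. Suppose inductively that $P=\{\rho^{v+\mathbf 1}:v\in W\}$ for a down-set $W$.

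For $v'\in Z^n_+$ we have $\rho^{v'}\in\Omega(P)$ exactly when $v'\notin W$. The corners therefore correspond to the minimal elements of $Z^n_+\setminus W$. Moving one of them, say $v$, into $W$ leaves a down-set. Only $v+e^1,\dots,v+e^n$ can become minimal. ∎

An iteration thus needs $O(n^2)$ membership tests in $W$ and $O(n)$ priority queue operations. We next restore the exact support vectors at the same evaluation points, which gives the upper bound in (b).

LEMMA 4. *Let $f\in\mathcal F$, and let $W$ be the final down-set of Algorithm 2. For each $v\in W$ choose any $t_v\ge1$ with $f(\rho^{v+t_v\mathbf 1})\ge1$. These points form an accurate cover with at most $n!\,(1+8n/\varepsilon)^n$ corners. The $t_v$ can be chosen so that it is in general position.*

*Proof.* The cover is accurate because its points lie below those of Algorithm 2. Each $t_v$ ranges over an interval of positive length. Choosing distinct fractional parts gives general position.

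Scale a minimizer of $f$ to a vector $y$ with $f(y)=1$. Then $y\le\mathbf 1$ and $|y|\ge n-D$, so $y\ge(1-D)\mathbf 1$. Hence $f(\mathbf 1)\le1/(1-D)$, which gives $t_v\le4n/\varepsilon$ as in (1). Every corner $\rho^u$ therefore has $u\in[0,8n/\varepsilon]^n$. It remains to show that at most $n!$ corners have a given integer part $\lfloor u\rfloor=a$.

Write $u=a+\varphi$. A point $\rho^q$ of the cover requires $u_i\ge q_i$ for some $i$. All coordinates of $q$ have the same fractional part $\phi_q$. So the requirement is either automatic, or has the form

$$\max_{i\in J_q}\varphi_i\ge\phi_q,\qquad J_q=\{i:a_i=\lfloor q_i\rfloor\}.$$

A corner gives a minimal nonnegative solution of this system.

Such a system in $n$ variables has at most $n!$ minimal solutions. This is clear if there are no constraints. Otherwise take a constraint with the largest $\phi_q$. A minimal solution has $\varphi_i=\phi_q$ for some $i\in J_q$, and this satisfies every constraint involving $i$. Its other coordinates form a minimal solution of the remaining constraints. Induction on $n$ gives the bound. ∎

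## 6. Examples

### A function that is flat near its minimum

The lower bounds in (b) and (c) hold for

$$f_1(x)=\max\Big\{\|x\|_\infty,\ \frac{|x|}{n-D}\Big\}.$$

Its minimum is $1/(n-D)$, so $f_1\in\mathcal F$. Let $P$ be an accurate cover. Points with a coordinate at least 1 do not affect $\Omega(P)$, and we discard them. Then all points $p$ and corners $c$ satisfy

$$0<p<\mathbf 1,\qquad |p|\ge n-D,\qquad |c|\le H:=n-D+\varepsilon D.\tag{2}$$

*Proof of the lower bounds in (c).* The simplex $\{y\le\mathbf 1:|y|=n-D\}$ lies in $\Omega(P)$, because $f_1=1$ on it. By (2), a box $[0,c]$ contains at most a fraction $\varepsilon^{n-1}$ of its volume. This bounds the number of corners.

Every $y<\mathbf 1$ with $|y|=H$ satisfies $y\ge p$ for some $p\in P$. Otherwise a slightly larger vector would belong to $\Omega(P)$, contrary to (2). One point $p$ accounts for at most a fraction $(\varepsilon/(1-\varepsilon))^{n-1}$ of these $y$. This bounds the number of points. ∎

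To exploit general position we use Scarf's lemma, in the form stated in [1].

THEOREM 2 [13]. *Let $U$ and $V$ be real $n\times r$ matrices with $r>n$, and let $b\in R^n_+$. Suppose that the first $n$ columns of $U$ form the identity, that $\{\mu\ge0:U\mu=b\}$ is bounded, and that $V_{ii}\le V_{ik}\le V_{ij}$ whenever $i,j\le n<k$ and $i\ne j$. Then there is a set $L$ of $n$ columns such that*

*(i) $U\mu=b$ has a solution $\mu\ge0$ vanishing outside $L$;*

*(ii) for every column $k$ there is a row $i$ with $V_{ik}\le V_{ij}$ for all $j\in L$.*

*Proof of the lower bound in (b).* Let $P$ be in general position. It is nonempty, since $H<n$. Put $N=n/(2\varepsilon D)$ and

$$G=\Big\{y:\ y_j\le1-\frac D{2n}\text{ for all }j,\quad H<|y|\le H+\varepsilon D\Big\}.$$

This is the difference of two simplices, and

$$\operatorname{vol}G=\frac{D^n}{n!}\Big[\big(\tfrac12-\varepsilon\big)^n-\big(\tfrac12-2\varepsilon\big)^n\Big]\ge\varepsilon\Big(\frac D{4n}\Big)^n.\tag{3}$$

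We assign a corner to every $y\in G$ and bound the volume assigned to one corner.

Index the columns by $e^1,\dots,e^n$ and the points of $P$. Each column of $V$ is the negative of its index vector. The column of $U$ indexed by $e^i$ is $e^i$, and the column indexed by $p\in P$ is $(e^{Np_j})_j$. Apply Theorem 2 with $b=(e^{Ny_j})_j$, and let $c$ be the coordinatewise maximum of the index vectors in $L$.

We have $c>0$, and (ii) shows that $c\in\Omega(P)$. By (ii) again, every member of $L$ attains some coordinate of $c$. By general position, each coordinate is attained only once. So each of the $n$ members attains exactly one coordinate and lies strictly below $c$ in the others. Consequently $c$ is a corner, and $c$ determines $L$.

Let $J=\{j:e^j\in L\}$, so that $L\cap P$ has $k=n-\#J$ elements. By (i),

$$e^{Ny_j}\ge\sum_{p\in L\cap P}\mu_pe^{Np_j},\qquad\text{with equality for }j\notin J.\tag{4}$$

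We claim that $Z=\sum_{p\in L\cap P}\mu_p$ is at most $e$. If $Z>0$, put $\bar p=\sum\mu_pp/Z$. Jensen's inequality in (4) gives $Ny_j\ge\ln Z+N\bar p_j$. Summing and using (2), we obtain

$$n\ln Z\le N(|y|-|\bar p|)\le2N\varepsilon D=n,$$

as claimed.

Now put $u_j=N(c_j-y_j)+1$. Since $|c|<|y|$, we have $\sum_ju_j<n$. For $j\notin J$, equation (4) becomes

$$e^{-u_j}=\sum_{p\in L\cap P}\frac{\mu_p}{e}\,e^{N(p_j-c_j)}.$$

Thus $(e^{-u_j})_{j\notin J}$ lies in a simplex determined by $c$, whose vertices are 0 and $k$ points of $[0,1]^k$. In particular, these $u_j$ are nonnegative. For $j\in J$ we have $c_j=1$, and hence $u_j\ge1/(4\varepsilon)$. It follows that $\#J\le4\varepsilon n$, that is, $k\ge m$.

By Hadamard's inequality, the simplex has volume at most $k^{k/2}/k!\le e^nk^{-k/2}$. Changing variables back to $(u_j)_{j\notin J}$ multiplies volume by at most $\exp(\sum_j u_j)\le e^n$. The remaining coordinates $(u_j)_{j\in J}$ range over a set of volume at most $n^{n-k}/(n-k)!\le e^n$. The vectors $y$ assigned to $c$ therefore lie in a set of volume at most

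$$N^{-n}e^{3n}m^{-m/2}.$$

Dividing (3) by this quantity gives at least $\varepsilon(8e^3\varepsilon)^{-n}m^{m/2}$ corners. ∎

### A function that makes the method build staircases

We turn to the lower bounds in (a). In logarithmic coordinates, the run will stay close to the integer lattice. Small reductions of the step length are inherited by the coordinates of later corners. We use them to place exponentially many points on each of $3\ell$ planar staircases.

Let $A=\{1,\dots,6\ell\}$, divided into the pairs $(2i-1,2i)$. Let $B$ consist of the other indices, of which there are at least $9\ell$. Since $\binom{9\ell}{\ell}\ge9^\ell\ge3\ell\cdot3^\ell$, we can choose a family $\mathcal Y$ of $3\ell\cdot3^\ell$ subsets of $B$, each of size $\ell$. Assign to each $Y\in\mathcal Y$ one of the pairs $(a_Y,b_Y)$ and a number $\xi_Y\in(0,1/2)$, so that every pair receives $3^\ell$ sets with distinct numbers.

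Put

$$\Delta=\frac{n\gamma}{2+\gamma}<\frac14,\qquad \theta=\frac1{100n},\qquad z=2-5\theta,\qquad\zeta=1-\frac{\Delta}{6\ell},$$

and define $\eta$ by $e^{-\eta z}=\zeta$. From $x\le-\ln(1-x)\le x/(1-x)$ we obtain

$$\frac{\Delta}{12\ell}\le\eta\le\frac{\Delta}{11\ell}.\tag{5}$$

For $T\subset\{1,\dots,n\}$, let $\tau(T)$ be the largest of 0 and the following numbers, taken over all $Y\in\mathcal Y$:

$$\begin{array}{ll}\theta&\text{if }T\supset Y,\\ 2\theta&\text{if }T\supset (Y\cup A)\setminus\{a_Y,b_Y\},\\ (2+\xi_Y)\theta&\text{if }T\supset (Y\cup A)\setminus\{b_Y\}.\end{array}$$

Inclusions here allow equality. The function $\tau$ is increasing and less than $5\theta/2$. Let $\beta^T_j=3/2$ for $j\in T$, and $\beta^T_j=1-\tau(T)$ otherwise. Define

$$g(x)=\max\Big\{\|x\|_\infty,\ \max_{i\le3\ell}\frac{x_{2i-1}+x_{2i}}{2\zeta}\Big\},\qquad g_T(x)=\max_je^{\eta\beta^T_j}x_j,$$

$$f_2(x)=\min\big\{|x|,\ g(x),\ \min_Tg_T(x)\big\}.$$

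This is a piecewise linear IPH function with $f_2(e^i)=1$. The largest value of $|x|$ on $\{g\le1\}$ is $n-\Delta$. On $\{g_T\le1\}$ it is at most $ne^{-0.99\eta}\le n-0.9n\eta<n-\Delta$, by (5). Hence $\min_Sf_2=1/(n-\Delta)$. The initial gap is $\gamma/2$, and $f_2\in\mathcal F$.

We represent positive vectors as $E(\delta)=(e^{-\eta\delta_j})_j$. Call $\delta\ge0$ *feasible* if $E(\delta)\in\Omega(P)$, that is, if no point $E(q)\in P$ has $\delta<q$. Algorithm 1 selects a feasible $\delta$ minimizing

$$\Phi(\delta)=\sum_j(1-e^{-\eta\delta_j}),$$

and adds the point with coordinates

$$q=\delta+r(\delta)\mathbf 1,\qquad r(\delta)=\eta^{-1}\ln f_2(E(\delta)).$$

Put also $r_g(\delta)=\eta^{-1}\ln g(E(\delta))$. The inequality of arithmetic and geometric means gives, for every pair $(a,b)$,

$$r_g(\delta)\ge z-\tfrac12(\delta_a+\delta_b).\tag{6}$$

We say that $\delta$ has *type* $v\in\{0,\dots,n\}^n$ if $(1-5\theta)v\le\delta\le v$. Then $v_j-1/20\le\delta_j\le v_j$, so the type is unique. The indicator vector of $A\cup Y$ is denoted by $v^Y$, and these types are called *special*.

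LEMMA 5. *If $\delta$ has type $v$ and $|v|<9\ell$, then*

$$r(\delta)=\min\{1-\tau(\operatorname{supp}v),\ r_g(\delta)\}\in[1-5\theta,1].$$

*In particular, $\delta+r(\delta)\mathbf 1$ has type $v+\mathbf 1$.*

*Proof.* More than $6\ell$ coordinates of $\delta$ vanish, so $\eta^{-1}\ln|E(\delta)|>1$. The function $g_T$ contributes $\max_j(\beta^T_j-\delta_j)$. This equals $1-\tau(T)$ if $T\subset\operatorname{supp}v$, and $3/2$ otherwise. Since $\tau$ is increasing, the formula follows. One of the $3\ell$ pairs has $v_a+v_b\le2$, so (6) gives $r_g(\delta)\ge z-1=1-5\theta$. ∎

LEMMA 6. *Every run of Algorithm 1 on $f_2$ selects a corner of each special type. Up to and including the last such selection:*

*(i) the selected corners have distinct types $v$ with $|v|<9\ell$;*

*(ii) after each selection, the types selected so far form a down-set;*

*(iii) the gap at each selection is at least $2\gamma/11$, so the algorithm does not stop.*

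*Proof.* Let $W$ be the set of types selected so far. Assume that the assertions hold for $W$ and that some special type is not in $W$. By Lemma 5, the points of $P$ have the types $v'+\mathbf 1$ with $v'\in W$.

Each coordinate of the next selected corner $\delta$ is 0 or a coordinate of such a point. Hence $\delta$ has a type $v$. We have $v\notin W$, since otherwise $\delta$ would lie strictly below the point of type $v+\mathbf 1$.

Every nonnegative integer vector outside $W$ is feasible. Indeed, an integer vector strictly below a point of type $v'+\mathbf 1$ is at most $v'$. Comparing $\delta$ with an unselected special type, we obtain

$$\Phi(\delta)\le7\ell\eta\le\frac{7\Delta}{11}<0.16 .$$

The gap is therefore $(\Delta-\Phi(\delta))/(n-\Delta)\ge2\gamma/11>\varepsilon\gamma$. This proves (iii).

Since $1-e^{-\eta|\delta|}\le\Phi(\delta)$, we have $|\delta|\le7\ell/0.84$. Thus $|v|\le|\delta|/(1-5\theta)<9\ell$, which proves (i).

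Suppose that $v_j>0$ and $v-e^j\notin W$. Then

$$\Phi(\delta)\le\Phi(v-e^j)\le\Phi(v)-\eta e^{-\eta v_j}\le\Phi(v)-\eta/2.$$

But $\Phi(\delta)\ge\Phi(v)-5\theta\eta|v|\ge\Phi(v)-\eta/20$, a contradiction. This proves (ii).

There are only finitely many types, so every special type is eventually selected. ∎

LEMMA 7. *Let $Y\in\mathcal Y$, and write $a,b,\xi$ for $a_Y,b_Y,\xi_Y$. The point $p^Y$ added when the type $v^Y$ is selected satisfies*

$$p^Y_a+p^Y_b=2\zeta,\qquad p^Y_b/p^Y_a=e^{\eta\theta\xi},$$

$$p^Y_j\le\zeta e^{-\eta\theta}\quad(j\in A\setminus\{a,b\}),\qquad p^Y_j<1\quad(j\in B).$$

*Proof.* We first show that the selected corner is the vector $\delta^Y$ given by

$$\delta^Y_j=\begin{cases}1,&j\in Y,\\ 1-\theta,&j\in A\setminus\{a,b\},\\ 1-2\theta,&j=a,\\ 1-(2+\xi)\theta,&j=b,\\ 0,&\text{otherwise.}\end{cases}$$

*Feasibility.* Consider a point $q$ added earlier from a corner of type $v$. By Lemma 6, $v\not\ge v^Y$, so the set $J=\{j\in A\cup Y:v_j=0\}$ is nonempty. For $j\in J$, Lemma 5 gives $q_j\le1-\tau(\operatorname{supp}v)$. Take $j$ in the first of the four sets

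$$Y,\qquad A\setminus\{a,b\},\qquad\{a\},\qquad\{b\}$$

that meets $J$, with $j\in J$. The preceding sets lie in $\operatorname{supp}v$, so the definition of $\tau$ gives $q_j\le\delta^Y_j$. Thus $\delta^Y$ is feasible.

*Uniqueness.* Let $\delta$ be the selected corner. For $j\in A\cup Y$ put $\sigma_j=1-\delta_j\in[0,5\theta]$ and $\sigma^Y_j=1-\delta^Y_j$. Since $\Phi(\delta)\le\Phi(\delta^Y)$,

$$\sum_j(e^{\eta\sigma_j}-1)\ge\sum_j(e^{\eta\sigma^Y_j}-1)\ge6\ell\eta\theta.\tag{7}$$

List $A\cup Y$ as $j_1,\dots,j_{7\ell}$ in nondecreasing order of $\sigma_j$, and put $T_k=\{j_1,\dots,j_{k-1}\}$. By Lemma 6, the indicator vector of $T_k$ was selected earlier as a type. Let $r_k$ be the step length used then.

The resulting point has coordinates greater than 1 on $T_k$ and equal to $r_k$ elsewhere. Feasibility of $\delta$ requires $\delta_j\ge r_k$ for some $j\in\{j_k,\dots,j_{7\ell}\}$. Hence $\sigma_{j_k}\le1-r_k$. If $T_k$ does not contain $A$, then (6) gives $r_g\ge z-1/2>1$ at that earlier step. By Lemma 5,

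$$\sigma_{j_k}\le\tau(T_k)\qquad\text{whenever }T_k\not\supset A.\tag{8}$$

Note also that $T_k$ contains no member of $\mathcal Y$ other than possibly $Y$.

Suppose that $j_{7\ell}\in Y$. Then $\tau(T_k)=0$ for all $k$, and (8) shows that the first $6\ell$ numbers $\sigma_{j_k}$ vanish. The left side of (7) is at most $\ell(e^{5\eta\theta}-1)<6\ell\eta\theta$, which is impossible.

Hence $j_{7\ell}\in A$, and (8) applies to every $k$. By the sizes of the sets $T_k$, the numbers $\tau(T_k)$ are at most, respectively,

$$\underbrace{0,\dots,0}_{\ell},\quad\underbrace{\theta,\dots,\theta}_{6\ell-2},\quad2\theta,\quad(2+\xi)\theta.$$

These are exactly the numbers $\sigma^Y_j$ in increasing order. So (7) forces equality throughout. It follows that

$$T_{\ell+1}=Y,\qquad T_{7\ell-1}=(Y\cup A)\setminus\{a,b\},\qquad T_{7\ell}=(Y\cup A)\setminus\{b\},$$

and therefore $\delta=\delta^Y$.

*The new point.* In $r_g(\delta^Y)$, the term $\|x\|_\infty$ contributes 0, and every pair other than $(a,b)$ contributes $1-4\theta$. The pair $(a,b)$ contributes a number between $z-\delta^Y_a=1-3\theta$ and $z-\delta^Y_b=1-(3-\xi)\theta$. This number is less than $1-5\theta/2<1-\tau(A\cup Y)$, so by Lemma 5 it equals $r(\delta^Y)$.

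Thus $p^Y_a+p^Y_b=2\zeta$. The ratio follows from $\delta^Y_a-\delta^Y_b=\xi\theta$. For $j\in A\setminus\{a,b\}$ we have $\delta^Y_j+r(\delta^Y)\ge2-4\theta=z+\theta$. Finally, $p^Y<\mathbf 1$ because $r(\delta^Y)>0$. ∎

*Proof of the first lower bound in (a).* For $t\in[0,1/2]^{3\ell}$ define $y(t)$ by

$$y_{2i-1}+y_{2i}=2\zeta,\qquad y_{2i}/y_{2i-1}=e^{\eta\theta t_i},\qquad y_j=1\quad(j\in B).$$

Its coordinates in $A$ lie between $\zeta e^{-\eta\theta/2}$ and $\zeta e^{\eta\theta/2}<1$. We have $g(y(t))=1$ and $|y(t)|=n-\Delta$, so $f_2(y(t))=1$. Hence $y(t)$ lies below a corner of the final cover. By Lemma 1, that corner has value at most $1/(n-\Delta)=\min_Sf_2$.

Suppose that $Y$ is assigned to the $i$th pair and that $t_i<\xi_Y<t'_i$. Lemma 7 gives

$$p^Y<\max\{y(t),y(t')\},\tag{9}$$

where the maximum is coordinatewise. So $y(t)$ and $y(t')$ cannot lie below the same corner.

For each pair, the numbers $\xi_Y$ divide $(0,1/2)$ into $3^\ell+1$ open intervals. Choose one value in each interval, and form all vectors $t$ with these coordinates. They require $(3^\ell+1)^{3\ell}>3^{3\ell^2}$ different corners. ∎

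The runs on $f_2$ contain many ties. We finish by showing that the ties are not responsible for the count.

*Proof of the second lower bound in (a).* For small $\nu>0$, start with the function $(1-\nu)f_2(x)+\nu|x|$ and modify it while Algorithm 1 runs.

Suppose that the $k$th selected corner $c$ fails the stopping test. Then $c$ lies on none of the rays through the $e^i$ and the current points of $P$. Indeed, $c>0$, and a corner on the ray through a point of $P$ has function value at most 1. Add to the function $s_k$ times the $L_1$-distance to the union of these rays, where $0\le s_k\le\nu2^{-k}$. Earlier steps are unaffected. For all but finitely many $s_k$, the new point agrees in no coordinate with an earlier point, and we choose such an $s_k$.

The added terms are positively homogeneous and have total Lipschitz constant at most $\nu$. Because of the term $\nu|x|$, the function stays IPH. It equals 1 at the vertices and differs from $f_2$ by at most $2\nu$ on $S$, so it lies in $\mathcal F$ for small $\nu$. By Lemma 2 the process ends. We obtain a function $f^\nu\in\mathcal F$ and a run on it in general position.

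Along a sequence $\nu\to0$, these runs converge step by step to a run on $f_2$, up to the selection of its last special type. To see this, suppose that the current covers $P^\nu$ converge to $P$. Pass to a subsequence along which the selected corners converge to $c$. Then $c\in\Omega(P)$. For $x\in\Omega(P)$ and $0<\alpha<1$, we eventually have $\alpha x\in\Omega(P^\nu)$, so $|c|\ge\alpha|x|$. Thus $c$ is an admissible choice at Step 1 for $f_2$. By Lemma 6(iii), the perturbed runs do not stop at this step when $\nu$ is small. Their new points converge to $c/f_2(c)$, which continues the induction.

The perturbed covers therefore contain points converging to all the $p^Y$. The vectors $y(t)/f^\nu(y(t))$ converge to $y(t)$ and lie in $\Omega(P)$ for every cover $P$ of $f^\nu$. The finitely many strict inequalities (9) used above persist for small $\nu$. The same count of corners follows, and the proof of Theorem 1 is complete. ∎

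## 7. Conclusion

For the class $\mathcal F$ and a fixed reduction of the gap, the number of function evaluations made by the cutting angle method is $2^{\Theta(n)}$ in the worst case, but its list of local minima can have length $2^{\Theta(n^2)}$. Better evaluation points reduce the length to $2^{\Theta(n\log n)}$, and no choice in general position improves the order of that exponent. Rounding reduces it to $2^{\Theta(n)}$.

We have not determined the constants in these exponents. The lower bounds concern the number of local minima, and so apply to algorithms that list them, as the algorithm of [6] does. They do not exclude faster ways of minimizing the auxiliary function without such a list.
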